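\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\Sop}{\mathsf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\dof}{\mathrm{DoF}}
\newcommand{\ef}{\mathrm{Eff}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\title{The Order of the Gap to $K/2$ Degrees of Freedom for Every Fully Connected Gaussian Interference Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how far a constant Gaussian interference channel falls short of $K/2$ degrees of freedom, up to a factor polynomial in $K$. The result holds for every real single-antenna channel with $K\ge3$ users and nonzero gains. The gap is of order $1/d(H)$, where $d(H)$ is the size (the larger of degree and logarithmic height) of the smallest rational function that expresses a normalized direct gain in terms of the normalized cross gains. The converse applies to all codes and block lengths. For integer gains bounded by $B$, the same bounds hold for the sum capacity at every transmit power $P\ge1$, up to an additive term $2K\log(KB)$. For fixed $K$ and large $B$, almost all matrices with entries in $\{1,\dots,B\}$ have $K/2-\Theta\big((\log B)^{-1/(K^2-3K+1)}\big)$ degrees of freedom.
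\end{abstract}

\section{Introduction}
The capacity of the two-user Gaussian interference channel (G-IFC) is known to within one bit \cite{ETW}. With three or more users, much of what is known concerns the degrees of freedom (DoF). A fully connected $K$-user channel has at most $K/2$ DoF \cite{HN}. Interference alignment attains this bound for time-varying gains \cite{CJ} and for almost every constant real matrix \cite{MOMK}. On the other hand, Etkin and Ordentlich \cite{EO} proved that no fully connected rational matrix attains it. Every such channel whose gains are given to finite precision is therefore an exception, and one would like to know how much it loses.

Jafarian and Vishwanath \cite{JV} approached this question by constructing codes. They reduced a G-IFC with integer gains to a discrete deterministic interference channel (DD-IFC), and showed that a code of \emph{efficiency} $E$ for the latter gives the sum rate $\frac E2\log P$ at any power $P$. They then optimized arithmetic progression codes over the row and column scalings of the matrix. For symmetric channels with large cross gain, such codes approach $K/2$ (see also \cite{CJS,MOMK}). For three users with large, comparable, pairwise coprime cross gains, their efficiency is only about $6/5$. How good these rates are was left open. In the other direction, the sumset estimates of \cite{EO,WSV} force a loss of order at least $1/\log B$ when the gains are integers bounded by $B$.

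General formulas for the DoF are available in terms of information dimension \cite{WSV} and of entropy \cite{SB}. They are suprema over unrestricted input distributions, and evaluating them leads to hard questions in additive combinatorics. Stotz and B\"olcskei \cite{SB} also gave explicit lower bounds under linear independence of monomials in the gains. The closest earlier result is that of G\"ul, Stotz, Jafar, B\"olcskei and Shamai \cite{GSJBS}. They found an algebraic condition for each user to achieve $1/2$ DoF, which is sufficient for all matrices and necessary for almost all. It does not give the size of the loss when it fails. Quantitative losses have been studied for limited channel diversity, under a restriction to vector space schemes \cite{LO}.

This paper finds the order of the loss for every fully connected real matrix. It is the reciprocal of an explicit arithmetic invariant of the scaling class, which we call the \emph{relation length}. The implied constants depend only on $K$. In particular, they do not depend on the size of the gains or on their Diophantine properties. For integer matrices we obtain corresponding bounds at finite SNR, and we determine the order of the relation length of a typical integer matrix. We do not determine the exact DoF.

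Our codes use the polynomial constellations of \cite{MOMK,SB,GSJBS}. Their degree is chosen by a pigeonhole argument as in \cite{GSJBS}, made quantitative by a doubling estimate. The converse uses the sumset calculus for differential entropy \cite{KM}. Its main ingredient is a Pl\"unnecke-type inequality for sums of dilates whose constants do not depend on the block length. The proof of that inequality combines the minimality idea of Petridis \cite{Pet} with the fibring inequality and penalized minimization of Gowers, Green, Manners and Tao \cite{GGMT}. A different entropic approach to Pl\"unnecke's theorem appears in \cite{NNZ}.

Sections \ref{sec:model} and \ref{sec:prelim} give the model and the definitions, and Section \ref{sec:main} states the results. Section \ref{sec:dd} constructs codes for the deterministic channel, and Section \ref{sec:back} carries them to the G-IFC. Section \ref{sec:outer} proves the outer bound. Section \ref{sec:typical} treats typical integer matrices, Section \ref{sec:missing} treats missing links, and Section \ref{sec:conc} concludes.

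\section{Channel Model}
\label{sec:model}
There are $K\ge3$ users, and Receiver $i$ observes
\[
Y_i=\sum_{j=1}^K h_{ij}X_j+Z_i .
\]
The matrix $H=(h_{ij})$ is real, constant and known to everyone. The noise is white Gaussian with unit variance, and each transmitter has average power at most $P$. Except in Section \ref{sec:missing}, the channel is \emph{fully connected}: every $h_{ij}$ is nonzero.

Let $C_\Sigma(H,P)$ be the sum capacity. With logarithms to base $2$, put
\[
\dof(H)=\limsup_{P\to\infty}\frac{C_\Sigma(H,P)}{\frac12\log P}.
\]
All our bounds also hold for the lower limit.

For positive integer gains, the DD-IFC is the noiseless channel $Y=HX$. A code for it consists of finite sets $\mathcal C_1,\dots,\mathcal C_K$ of nonnegative integers such that $Y_i$ always determines $X_i$. Following \cite{JV}, its efficiency is $\sum_i\log|\mathcal C_i|/\log W_{\max}$, where $W_{\max}\ge2$ is one more than the largest output. We write $\ef(H)$ for the supremum over all codes. It is shown in \cite{JV} that $\ef(H)\le\dof(H)$.

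\section{Preliminaries and Notations}
\label{sec:prelim}
We first fix a representative of each class of matrices under row and column scaling. Put
\[
r_1=1,\qquad c_1=\frac{h_{23}}{h_{21}h_{13}},\qquad
r_i=\frac{h_{21}h_{13}}{h_{i1}h_{23}},\qquad c_j=\frac1{h_{1j}}\qquad(i,j\ge2).
\]
The \emph{normal form} of $H$ has entries $h'_{ij}=r_ih_{ij}c_j$. The off-diagonal entries of its first row and first column equal $1$, and so does $h'_{23}$. Explicitly,
\begin{equation}\label{normal}
h'_{11}=\frac{h_{11}h_{23}}{h_{21}h_{13}},\qquad
h'_{ij}=\frac{h_{ij}h_{21}h_{13}}{h_{i1}h_{1j}h_{23}}\quad(i,j\ge2).
\end{equation}
These numbers are unchanged when a row or column of $H$ is scaled. Apart from the $2K-1$ entries set to $1$, there are
\[
N=K^2-3K+1
\]
cross gains. We list them as $x=(x_1,\dots,x_N)$, and we write $g_i=h'_{ii}$ for the direct gains.

\begin{defin}
The \emph{size} of $Q\in\Z[T_1,\dots,T_N]$ is the least integer $t\ge1$ such that $Q$ has total degree at most $t$ and the absolute values of its coefficients sum to at most $2^t$. The \emph{cost} $\chi(y)$ of a real number $y$ is the least $t$ for which
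\[
y=\frac{Q_0(x)}{Q_1(x)},\qquad Q_1(x)\ne0,
\]
with $Q_0$ and $Q_1$ of size at most $t$. If $y\notin\mathbb Q(x)$, then $\chi(y)=\infty$. The \emph{relation length} of $H$ is
\[
d(H)=\min_i\chi(g_i).
\]
\end{defin}

We use the convention $1/\infty=0$. For rational $H$, the relation length is finite and can be found by a finite search. Sums and differences of sets are Minkowski sums and differences. The symbols $a_K$ and $A_K$ denote positive constants that depend only on $K$ and may change from line to line.

\section{Our Approach and Main Results}
\label{sec:main}
If the sum rate is close to $\frac K4\log P$, the interference must align almost perfectly. The codebooks are then almost invariant under addition and under multiplication by each $x_\nu$. A relation $g_i=Q_0(x)/Q_1(x)$ transfers this invariance to $g_i$, so the desired signal at Receiver $i$ is hidden by the interference. We show that the transfer multiplies the alignment error by only $O(t)$, although a polynomial of size $t$ may have on the order of $t^N$ terms. Conversely, if there is no short relation, we construct a decodable code with alignment error $O(1/t)$. This gives the main result.

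\begin{thm}\label{thm:main}
For every $K\ge3$ and every fully connected real matrix $H$,
\begin{equation}\label{main}
\frac1{600K^2\,d(H)}\ \le\ \frac K2-\dof(H)\ \le\ \frac{72K^3\log K}{d(H)} .
\end{equation}
\end{thm}

In particular, $\dof(H)=K/2$ if and only if no $g_i$ lies in $\mathbb Q(x)$, with no exceptional set of fully connected matrices. For integer gains the bounds are not merely asymptotic.

\begin{thm}\label{thm:int}
Let $K\ge3$, and let the entries of $H$ be nonzero integers of absolute value at most $B$. For every $P\ge1$,
\[
\left(\frac K2-\frac{72K^3\log K}{d(H)}\right)\frac12\log P
\ \le\ C_\Sigma(H,P)\ \le\
\left(\frac K2-\frac1{600K^2d(H)}\right)\frac12\log P+2K\log(KB).
\]
If the entries are positive, then \eqref{main} also holds with $\ef(H)$ in place of $\dof(H)$.
\end{thm}

For $B\ge2$, constant polynomials and \eqref{normal} give $d(H)\le\lceil2\log B\rceil$. This recovers the known loss of order $1/\log B$. The next two examples show that this order can be correct, and that it can be far from correct.

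\begin{ex}
Let every direct gain be $a$ and every cross gain be $b$, where $1\le a<b$ are coprime integers. Then $x=(1,\dots,1)$, $g_i=a/b$ and $d(H)=\lceil\log b\rceil$. The arithmetic progression codes of \cite{JV} have efficiency $K/2-O_K(1/\log b)$ here, so their loss has the optimal order.
\end{ex}

\begin{ex}
For a positive integer $b$ and arbitrary nonzero $g_2,g_3$, let
\[
H=\begin{bmatrix}b+1&1&1\\1&g_2&1\\1&b&g_3\end{bmatrix}.
\]
Then $g_1=x_1+1$, so $d(H)=1$. The loss stays bounded away from zero however large the heights of the three direct gains are.
\end{ex}

Our third result describes what happens for most integer matrices.

\begin{thm}\label{thm:typ}
Fix $K\ge3$ and let $B$ be sufficiently large in terms of $K$. Fix any direct gains in $\{1,\dots,B\}$, and draw the cross gains independently and uniformly from $\{1,\dots,B\}$. With probability at least $1-B^{-1/5}$,
\[
a_K(\log B)^{1/N}\le d(H)\le A_K(\log B)^{1/N}.
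\]
\end{thm}

Substituting this in Theorems \ref{thm:main} and \ref{thm:int} gives the following.

\begin{cor}
In the setting of Theorem \ref{thm:typ}, with the same probability, both $\dof(H)$ and $\ef(H)$ equal
\[
\frac K2-\Theta_K\!\left((\log B)^{-1/(K^2-3K+1)}\right).
\]
Moreover, $\frac K4\log P-C_\Sigma(H,P)=\Theta_K\big((\log B)^{-1/N}\log P\big)$ whenever $\log P\ge A_K(\log B)^{1+1/N}$.
\end{cor}

Pairwise coprime cross gains have positive density. Hence almost all of the three-user channels in \cite[Example 3]{JV} admit efficiency $\frac32-\Theta(1/\log B)$, in place of about $6/5$. For four users the typical loss is of order $(\log B)^{-1/5}$, and for five users it is of order $(\log B)^{-1/11}$. Thus the number of bits per gain needed for a typical channel to come within $\epsilon$ of $K/2$ is of order $\epsilon^{-(K^2-3K+1)}$.

\section{Efficient Codes for the Deterministic Channel}
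\label{sec:dd}
Write $d=d(H)$. If $d<\infty$, put
\[
\eta=\frac12-\frac{72K^2\log K}{d}.
\]
If $d=\infty$, let $\eta$ be any number in $(0,\frac12)$. The lower bounds are trivial when $\eta\le0$, so we assume $\eta>0$.

\begin{lem}\label{lem:code}
There are finite sets $\A\subset\A^+\subset\Z[x]$, with $|\A|\ge2$, such that the following hold for $\mathcal D=\A-\A$.
\begin{enumerate}
\item $\log|\A|\ge2\eta\log|\A^+|$.
\item The set $\mathcal D$, and each of the sets $\sum_{j\ne i}h'_{ij}\mathcal D$, has at most $|\A^+|$ elements.
\item If $\delta_1,\dots,\delta_K\in\mathcal D$ and $\delta_i\ne0$, then $\sum_jh'_{ij}\delta_j\ne0$.
\end{enumerate}
\end{lem}

\begin{proof}
For $t\ge1$, let $\A_t$ be the set of values $Q(x)$, where $Q$ has degree at most $t$ and integer coefficients in $[0,K^t)$. Different polynomials may give the same value. We claim that
\begin{equation}\label{doubling}
\log|\A_{2t}|\le2^{3N+1}\log|\A_t| .
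\end{equation}
Let $s=\lfloor t/N\rfloor+1$. Write each exponent vector of total degree at most $2t$ as $s\beta+\alpha$, where $0\le\alpha_\nu<s$. Then $\alpha$ has total degree at most $t$, and $\beta$ has total degree less than $2N$. There are at most $\binom{3N}N\le8^N$ choices of $\beta$. Split each coefficient into two digits in base $K^t$. Every element of $\A_{2t}$ then has the form $\sum_\beta x^{s\beta}(a_\beta+K^ta'_\beta)$ with $a_\beta,a'_\beta\in\A_t$. This proves \eqref{doubling}.

If $d<\infty$, take $m=\lfloor(d-1)/(12\log K)\rfloor$. Since $\eta>0$, we have $m\ge1$ and $m\ge d/(48\log K)$. As $3N+1\le3K^2$, this gives
\[
2^{-(3N+1)/m}\ge1-\frac{3N+1}m\ge2\eta .
\]
If $d=\infty$, take $m$ large enough for the same inequality to hold.

By \eqref{doubling}, the $m$ ratios $\log|\A_{t+2}|/\log|\A_t|$, for $t=2m,2m+2,\dots,4m-2$, have product at most $2^{3N+1}$. Choose $t$ with the smallest ratio, and set $\A=\A_t$ and $\A^+=\A_{t+2}$. This proves the first assertion.

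Each set in the second assertion consists of values of polynomials of degree at most $t+1$ whose coefficients have absolute value less than $K^{t+1}$. Adding $K^{t+1}$ to every coefficient translates the set into $\A_{t+2}$. This proves the second assertion.

The coefficients of any such polynomial have absolute sum at most $(N+1)^{t+1}K^{t+1}\le K^{3(t+1)}$. Its size is therefore at most $\lceil12m\log K\rceil<d$. If the third assertion failed, then $g_i=-\big(\sum_{j\ne i}h'_{ij}\delta_j\big)/\delta_i$ would have cost less than $d$, which is impossible.
\end{proof}

Put $\Gamma=|\A^+|^2$ and $\mathcal E_i=\sum_jh'_{ij}\mathcal D$. By Lemma \ref{lem:code},
\begin{equation}\label{count}
|\mathcal E_i|\le\Gamma,\qquad\log|\A|\ge\eta\log\Gamma .
\end{equation}
We use $l$ layers, so the message of User $j$ is a vector $a_j\in\A^l$. Suppose two tuples of messages differ in $a_i$. By the third assertion, the corresponding vectors $\sum_jh'_{ij}a_j$ differ by a \emph{nonzero} element of $\mathcal E_i^l$. It remains to combine the layers into one symbol while keeping these differences visible.

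\section{Back to the Gaussian Interference Channel}
\label{sec:back}

\subsection{Integer Channel Gains}
\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:int}]
We use a random reduction modulo a prime, in the spirit of Ruzsa's modelling lemma (see \cite{TV}). Choose a positive integer $w$ with $wc_j\A\subset\Z$ for all $j$. The sets $(w/r_i)\mathcal E_i$ then consist of integers. Let $p$ be a large prime exceeding the absolute values of all these integers, and let $l$ be the largest integer with $K\Gamma^l<p$.

A uniformly random $\lambda\in\mathbb F_p^l$ is orthogonal to a given nonzero vector with probability $1/p$. By \eqref{count} and the union bound, some $\lambda$ satisfies $\lambda\cdot\delta\not\equiv0\pmod p$ for every $i$ and every nonzero $\delta\in((w/r_i)\mathcal E_i)^l$.

Let User $j$ send the residue of $\lambda\cdot(wc_ja_j)$ in $\{0,\dots,p-1\}$. The noiseless output at Receiver $i$ is congruent to $\lambda\cdot\big((w/r_i)\sum_jh'_{ij}a_j\big)$. Its residue modulo $p$ therefore determines $a_i$. Each user conveys
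\[
l\log|\A|\ge(\eta-o(1))\log p
\]
bits as $p\to\infty$. For positive gains we have $W_{\max}\le KBp$, so $\ef(H)\ge K\eta$.

To return to the G-IFC we remove the noise with lattice codes, as in \cite{JV}. We use the following case of the compute-and-forward theorem \cite{NG}. Let $H$ be an integer matrix and let $R<\frac12\log P$. There are codes of power $P$, with block length $n\to\infty$, primes $p\to\infty$ and $\frac kn\log p\ge R$, that encode independent uniform messages $m_j\in\mathbb F_p^k$ and let Receiver $i$ recover $\sum_jh_{ij}m_j\bmod p$ with vanishing error probability.

Use the code above in each of the $k$ coordinates. Random shifts known to everyone make the $m_j$ uniform, and the shifts can afterwards be fixed. Every user achieves the rate $\eta R$. Letting $R\to\frac12\log P$ completes the proof.
\end{proof}

\subsection{Real Channel Gains}
\label{sec:real}
\begin{proof}[Proof of the right-hand inequality in Theorem \ref{thm:main}]
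Let $\delta_0$ be the least absolute value of a nonzero element of $\bigcup_i\mathcal E_i$, and let $\theta$ be uniform on $[0,1]^l$. For each nonzero $\delta\in\mathcal E_i^l$,
\[
\Pr\{|\theta\cdot\delta|<\tau\}\le2\tau/\delta_0 .
\]
Take $\tau=\delta_0/(4K\Gamma^l)$. By the union bound, we can fix $\theta$ so that $|\theta\cdot\delta|\ge\tau$ for all these $\delta$.

User $j$ chooses $a_j$ uniformly and sends $X_j=l\,\Gamma^lc_j\,(\theta\cdot a_j)$. The power is $O(l^4\Gamma^{2l})$, with a constant independent of $l$. At Receiver $i$, noiseless outputs belonging to different values of $a_i$ are at least $l\delta_0/(4K|r_i|)$ apart. So $a_i$ can be detected with error probability tending to zero as $l\to\infty$, and Fano's inequality gives
\[
I(X_i;Y_i)\ge(1-o(1))\,l\log|\A| .
\]
These rates are simultaneously achievable by random coding. Given $P$, take the largest $l$ that the power bound permits. Then $l\log\Gamma=(1-o(1))\frac12\log P$, and \eqref{count} gives at least $\eta$ DoF to each user.
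\end{proof}

\section{The Outer Bound}
\label{sec:outer}

\subsection{Entropy of Sums}
Fix a block length $n$. A \emph{signal} is a pair $\bA=(A,\Omega)$. Here $A$ is a random vector in $\R^n$ with finite second moment, and $\Omega$ is side information with values in some Euclidean space. We require the conditional differential entropy $h(A|\Omega)$ to be finite, and we put
\[
\ent(\bA)=\tfrac1nh(A|\Omega)-\tfrac12\log(2\pi e).
\]
A random vector alone is regarded as a signal with constant side information.

For $a\ne0$ let $a\bA=(aA,\Omega)$, so that $\ent(a\bA)=\ent(\bA)+\log|a|$. The signal $\bA\oplus\bC$ is the sum of \emph{independent} copies of the two signals, with both pieces of side information retained. The sum of $m$ independent copies of $\bA$ is $\bA^{\oplus m}$. Define
\[
\Delta(\bA|\bC)=\ent(\bA\oplus\bC)-\ent(\bC)=\tfrac1nI(A;A+C\,|\,\Omega_A,\Omega_C)\ge0 .
\]
In particular, deleting summands never increases $\ent$. Also $\Delta(a\bA|a\bC)=\Delta(\bA|\bC)$. The following facts are standard (compare \cite{KM}).

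\begin{lem}\label{lem:calc}
For all signals:
\begin{enumerate}
\item[(a)] $\Delta(\bA|\bC\oplus\bE)\le\Delta(\bA|\bC)$ and $\Delta(\bA\oplus\bE|\bC)\le\Delta(\bA|\bC)+\Delta(\bE|\bC)$.
\item[(b)] $\Delta(\pm\bA|\bC)\le\Delta(\bA|\bE)+\Delta(\bE|\bC)$, for either sign.
\item[(c)] If $a=a_1+\dots+a_m$ and all these numbers are nonzero, then
$\Delta(a\bA|\bC_1\oplus\dots\oplus\bC_m)\le\sum_k\Delta(a_k\bA|\bC_k)$.
\item[(d)] $\Delta(\bA|\bA^{\oplus m})\le\big(\ent(\bA^{\oplus m})-\ent(\bA)\big)/(m-1)$ for $m\ge2$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition throughout on all the side information. The first part of (a) is data processing. The second follows from the first and the identity
\[
\Delta(\bA\oplus\bE|\bC)=\Delta(\bE|\bC)+\Delta(\bA|\bE\oplus\bC).
\]
The same identity gives (b) with the plus sign, because $\Delta(\bA|\bC)\le\Delta(\bA\oplus\bE|\bC)$. For the minus sign, $C-A$ is a function of $(C+E,A+E)$, so
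\[
I(A;C-A)\le I(A;C+E,A+E)\le h(C+E)+h(A+E)-h(C)-h(E).
\]
For (c), the vector $aA+\sum_kC_k$ is a function of the vectors $a_kA+C_k$, and these are independent given $A$. For (d), the quantities $\Delta(\bA|\bA^{\oplus k})$ are nonincreasing in $k$ by (a). Their sum over $1\le k<m$ is $\ent(\bA^{\oplus m})-\ent(\bA)$.
\end{proof}

\subsection{A Pl\"unnecke Inequality for Dilates}
Fix nonzero real multipliers $b_1,\dots,b_s$ with $b_1=1$, and define
\[
\Sop\bA=b_1\bA\oplus\dots\oplus b_s\bA,\qquad \gamma(\bA)=\ent(\Sop\bA)-\ent(\bA).
\]
Then $\gamma(\bA)\ge0$ and $\gamma(a\bA)=\gamma(\bA)$. The iterate $\Sop^m\bA$ has $s^m$ summands, so Lemma \ref{lem:calc}(a) gives only an exponential bound on its entropy. A small amount of side information makes the growth linear.

\begin{lem}\label{lem:pl}
Let $U$ be a signal without side information, let $E>\gamma(U)$, and let $m\ge1$ be an integer. There is a signal $\bU=(U,\Omega)$ such that
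\[
\ent(U)-\ent(\bU)\le mE,\qquad\ent(\Sop^m\bU)-\ent(\bU)\le2mE .
\]
\end{lem}

\begin{proof}
On all signals of the form $\bU=(U,\Omega)$, consider
\[
\Phi(\bU)=\gamma(\bU)+\frac{\ent(U)-\ent(\bU)}m .
\]
Both terms are nonnegative, and $\Phi(U)=\gamma(U)$. Choose $\epsilon>0$ with $\gamma(U)+s^m\epsilon\le E$, and fix $\bU$ with $\Phi(\bU)\le\inf\Phi+\epsilon$. Then $\Phi(\bU)\le\gamma(U)+\epsilon$. This proves the first inequality, and it shows that $\gamma(\bU)\le\gamma(U)+\epsilon$.

Let $\bC=(C,\Omega')$ be any signal, taken independent of $\bU$. Put $\bF=(U,(\Omega,\Omega',U+C))$. The chain rule gives
\begin{equation}\label{fib1}
\ent(\bU)+\ent(\bC)=\ent(\bU\oplus\bC)+\ent(\bF).
\end{equation}
In particular, $\bF$ is a signal.

Take $s$ independent copies $(U_k,\Omega_k,C_k,\Omega'_k)$, and let $V=\sum_kb_kU_k$ and $V'=\sum_kb_kC_k$. Conditionally on all the $\Omega_k$ and $\Omega'_k$,
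\[
h(V)+h(V')=h(V+V')+h(V|V+V')\ge h(V+V')+h\big(V\,\big|\,(U_k+C_k)_{k\le s}\big).
\]
That is, $\ent(\Sop\bU)+\ent(\Sop\bC)\ge\ent(\Sop(\bU\oplus\bC))+\ent(\Sop\bF)$. Subtracting \eqref{fib1}, we obtain
\[
\gamma(\bU\oplus\bC)-\gamma(\bC)\le\gamma(\bU)-\gamma(\bF).
\]
Now $\Phi(\bF)\ge\Phi(\bU)-\epsilon$, and $\ent(\bU)-\ent(\bF)=\Delta(\bU|\bC)$ by \eqref{fib1}. So the right-hand side is at most $\Delta(\bU|\bC)/m+\epsilon$. Applying this to $a^{-1}\bC$ and rescaling, we get, for every $a\ne0$ and every signal $\bC$,
\begin{equation}\label{step}
\gamma(a\bU\oplus\bC)-\gamma(\bC)\le\frac{\ent(a\bU\oplus\bC)-\ent(\bC)}m+\epsilon .
\end{equation}

Let $G_k=\ent(\Sop^k\bU)-\ent(\bU)$. The signal $\Sop^k\bU$ is obtained from $\bU$ by adding $s^k-1$ independent dilates of $\bU$. Summing \eqref{step} over these additions gives, for $0\le k<m$,
\[
G_{k+1}-G_k=\gamma(\Sop^k\bU)\le\gamma(\bU)+\frac{G_k}m+(s^k-1)\epsilon\le E+\frac{G_k}m .
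\]
Since $G_0=0$, it follows that $G_m\le mE\big((1+1/m)^m-1\big)\le2mE$.
\end{proof}

From now on the list of multipliers is
\[
(b_1,\dots,b_s)=(1,1,-1,x_1,\dots,x_N).
\]
The repeated $1$ provides exponentially many copies of each monomial. These absorb the coefficients of a polynomial.

\begin{lem}\label{lem:rel}
Let $g=Q_0(x)/Q_1(x)\ne0$, where $Q_0$ and $Q_1$ have size at most $t$. For every signal $U$ without side information,
\[
\Delta(gU|U)\le35\,t\,\gamma(U)-\log|Q_1(x)| .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:pl} with $m=3t+2$ and any $E>\gamma(U)$. Put $\bW=\Sop^m\bU$ and $G=\ent(\bW)-\ent(\bU)\le2mE$. The signal $\bW$ has one summand $b_{k_1}\cdots b_{k_m}\bU$ for each word $(k_1,\dots,k_m)\in\{1,\dots,s\}^m$. The words in $\{1,2\}^m$ show that $\bU^{\oplus2^{t+1}}$ is a subsum of $\bW$. By Lemma \ref{lem:calc}(d),
\begin{equation}\label{small}
\Delta\big(\bU\,\big|\,\bU^{\oplus2^{t+1}}\big)\le2^{-t}G .
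\end{equation}

Let $Q$ be either $Q_0$ or $Q_1$. Write $Q(x)=y_1+\dots+y_J$, where $J\le2^t$ and each $y_k$ is plus or minus a monomial in $x$ of degree at most $t$. Repetitions are allowed. For each $k$, form a block of words as follows:
\begin{itemize}
\item the first $t+1$ letters are fixed so that their multipliers have product $y_k$;
\item the next $t$ letters lie in $\{1,2\}$ and encode $k$;
\item the last $t+1$ letters range freely over $\{1,2\}$.
\end{itemize}
The blocks are disjoint, and the subsum of $\bW$ belonging to block $k$ is $y_k\bU^{\oplus2^{t+1}}$. Lemma \ref{lem:calc}(a),(c) and \eqref{small} give $\Delta(Q(x)\bU|\bW)\le G$. Hence
\[
\ent\big(Q_0(x)\bU\oplus Q_1(x)\bU\big)\le\ent\big(Q_0(x)\bU\oplus Q_1(x)\bU\oplus\bW\big)\le\ent(\bW)+2G .
\]
Dividing by $Q_1(x)$, we obtain $\ent(g\bU\oplus\bU)\le\ent(\bU)+3G-\log|Q_1(x)|$.

For independent copies, $I(gU+U';\Omega,\Omega')\le2I(U;\Omega)$. Removing the side information therefore raises the last entropy by at most $2(\ent(U)-\ent(\bU))$. We conclude that
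\[
\Delta(gU|U)\le3G+\ent(U)-\ent(\bU)-\log|Q_1(x)|\le7mE-\log|Q_1(x)| .
\]
Finally use $m\le5t$ and let $E\downarrow\gamma(U)$.
\end{proof}

\subsection{Application to the Channel}
\label{sec:apply}
\begin{proof}[Proof of the remaining parts of Theorems \ref{thm:main} and \ref{thm:int}]
Let $P\ge1$ and $L=\frac12\log P$. Choose $M\ge1$ with $M^{-1}\le|h_{ij}|\le M$ for all $i,j$, and put $\mu=\log(KM)$. By Fano's inequality, it is enough to bound $\sum_iR_i$, where $R_i=\frac1nI(X_i;Y_i)$, for independent inputs $X_j\in\R^n$ with $\mathbb E\|X_j\|^2\le nP$.

\emph{Step 1: a high sum rate forces alignment.}
Let $\tilde X_j=M\sqrt K\,X_j+Z'_j$, where the $Z'_j$ are independent standard Gaussian vectors. Put
\[
V_i=\sum_{j\ne i}h_{ij}\tilde X_j,\qquad u_j=\ent(\tilde X_j),\qquad v_i=\ent(V_i).
\]
Since $\sum_jh_{ij}^2\le KM^2$, the output $Y_i$ is a degraded version of $h_{ii}\tilde X_i+V_i$. The latter has average variance at most $KM^2(1+KM^2P)\le K^4M^4P$ per coordinate. Therefore
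\begin{equation}\label{r1}
R_i\le\Delta(h_{ii}\tilde X_i|V_i)\le L+2\mu-v_i .
\end{equation}
We also have
\begin{equation}\label{r2}
R_j\le\tfrac1nI(X_j;\tilde X_j)=u_j,\qquad\sigma_{ij}:=v_i-u_j+\mu\ge0\quad(i\ne j).
\end{equation}
Define the deficit
\[
D=K(L+3\mu)-2\sum_iR_i .
\]
For every permutation $\pi$ without fixed points, \eqref{r1} and \eqref{r2} give $\sum_i\sigma_{i\pi(i)}\le D$. So $0\le\sigma_{ij}\le D$ for all $i\ne j$. In particular $D\ge0$, which settles the case $d(H)=\infty$.

The same inequalities give $R_j+R_k\le L+3\mu$ for $j\ne k$. Any $K-1\ge2$ users thus have total rate at most $(K-1)(L+3\mu)/2$, and consequently
\begin{equation}\label{half}
R_i\ge\tfrac12(L-D)\qquad\text{for every }i .
\end{equation}

Let $U_j=\tilde X_j/c_j$, so that $h'_{ij}U_j=r_ih_{ij}\tilde X_j$. For distinct $i,j,k$, scale invariance gives
\begin{equation}\label{align}
\Delta(h'_{ij}U_j|h'_{ik}U_k)\le v_i-u_k-\log|h_{ik}|\le\sigma_{ik}\le D .
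\end{equation}

\emph{Step 2: reduction to one signal.}
Put $U=U_3$. Applying \eqref{align} to Rows 1 and 2 shows that $\Delta(U_j|U)\le D$ and $\Delta(U|U_j)\le D$ for every $j\ne3$. Passing through $U_1$ in Lemma \ref{lem:calc}(b) gives $\Delta(\pm U|U)\le2D$. If $x_\nu=h'_{ij}$, then $i,j\ge2$ and $h'_{i1}=1$, so
\[
\Delta(x_\nu U|U)\le\Delta(x_\nu U|x_\nu U_j)+\Delta(x_\nu U_j|U_1)+\Delta(U_1|U)\le4D .
\]
By Lemma \ref{lem:calc}(a),
\begin{equation}\label{gamma}
\gamma(U)\le4(N+1)D .
\end{equation}

\emph{Step 3: using the relation.}
Let $d=d(H)<\infty$, and write $g_i=Q_0(x)/Q_1(x)$ with polynomials of size at most $d$. Choose $k\ne i$ with $h'_{ik}=1$. By \eqref{r1} and Lemma \ref{lem:calc}(a),(b),
\[
R_i\le\Delta(g_iU_i|U_k)\le\Delta(g_iU_i|g_iU)+\Delta(g_iU|U)+\Delta(U|U_k)\le4D+\Delta(g_iU|U).
\]
Put $\kappa=\max\{0,-\log|Q_1(x)|\}$. Combining the last inequality with \eqref{half}, \eqref{gamma} and Lemma \ref{lem:rel}, we get
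\[
L\le\big(9+280(N+1)d\big)D+2\kappa\le300K^2dD+2\kappa .
\]
By the definition of $D$,
\begin{equation}\label{final}
\sum_iR_i\le\left(\frac K2-\frac1{600K^2d}\right)L+\frac{3K\mu}2+\frac\kappa{300K^2d}.
\end{equation}
The last two terms depend on neither $n$ nor $P$. This completes the proof of Theorem \ref{thm:main}.

For integer gains take $M=B$. By \eqref{normal}, the integer
\begin{equation}\label{den}
q=h_{23}\prod_{k\ge2}h_{k1}h_{1k},\qquad|q|\le B^{2K},
\end{equation}
is a common denominator of all the $x_\nu$ and $g_i$. Hence $|Q_1(x)|\ge B^{-2Kd}$, and the last two terms of \eqref{final} sum to at most $2K\log(KB)$. Together with $\ef(H)\le\dof(H)$, this completes the proof of Theorem \ref{thm:int}.
\end{proof}

\section{Typical Integer Channels}
\label{sec:typical}
We now prove Theorem \ref{thm:typ}. Throughout this section $B$ is large, $q$ is given by \eqref{den}, and $t$ is the largest integer with
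\[
(t+2)^N\le\frac{\log B}{100}.
\]
Call $H$ \emph{free} if $Q_0(x)\ne g_iQ_1(x)$ for every $i$ and all polynomials $Q_0,Q_1$ of size at most $t$ that are not both zero. A free matrix has $d(H)>t$. The theorem therefore follows from the next two lemmas.

There are too many polynomials of size $t$ for a direct union bound. A divisibility argument removes one variable first.

\begin{lem}
The random matrix $H$ is free with probability at least $1-B^{-1/5}$.
\end{lem}

\begin{proof}
Let $y$ be the entry of $H$ in the position of $x_N$. By \eqref{normal}, $qx_N$ is $y$ times an integer that does not depend on $y$. Moreover, none of $q$, $x'=(x_1,\dots,x_{N-1})$ and $g_1,\dots,g_K$ depends on $y$.

Suppose $Q_0(x)=g_iQ_1(x)$ violates freeness. After cancelling a common power of $T_N$, we may assume that the restrictions $\bar Q_0,\bar Q_1$ to $T_N=0$ are not both zero. The expression $q^{t+1}(Q_0(x)-g_iQ_1(x))$ is a polynomial in $y$ with integer coefficients. It vanishes, so $y$ divides its constant term
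\[
z=q^{t+1}\big(\bar Q_0(x')-g_i\bar Q_1(x')\big).
\]
There are at most $(2^{t+1}+1)^{(t+1)^{N-1}}\le2^{(t+2)^N}$ polynomials of size at most $t$ in $N-1$ variables. Hence there are at most $KB^{1/50}$ triples $(i,\bar Q_0,\bar Q_1)$. We fix one and bound the probability that $y$ divides $z$.

First consider the event $z=0$. The polynomial $\bar Q_0-g\bar Q_1$ is identically zero for at most one real $g$. With the other entries fixed, $g_i$ is an injective function of $h_{23}$, so it takes this value with probability at most $1/B$. Now condition on $h_{23}$ and on the first row and column. This fixes $g_i$, and makes the coordinates of $x'$ independent and uniform on sets of $B$ elements. The Schwartz--Zippel lemma gives $\Pr\{z=0\}\le(t+1)/B$.

Next fix all entries except $y$, and suppose $z\ne0$. Every normalized gain is at most $B^3$, so $\log|z|\le A_Kt\log B$. Thus $z$ has $\omega\le A_K(\log B)^2$ distinct prime factors. By Rankin's trick, the number of its divisors in $\{1,\dots,B\}$ is at most
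\[
\sum_{k\mid z,\ k\ge1}\left(\frac Bk\right)^{3/4}\le B^{3/4}\prod_{p\mid z}\big(1-p^{-3/4}\big)^{-1}\le B^{3/4}\exp\big(O(\omega^{1/4})\big)=B^{3/4+o(1)}.
\]
The probability that $H$ is not free is therefore at most
\[
KB^{1/50}\left(\frac{t+1}B+B^{-1/4+o(1)}\right)\le B^{-1/5}.\qedhere
\]
\end{proof}

The opposite bound does not follow from a plain pigeonhole argument, because the resulting relation might have $Q_1(x)=0$. We show instead that every integer up to $B^2$ has small cost.

\begin{lem}
If $H$ has entries in $\{1,\dots,B\}$ and is free, then $d(H)\le A_Kt$.
\end{lem}

\begin{proof}
Let $\mathcal B$ be the set of values at $x$ of the polynomials of size at most $t-1$. The difference of two such polynomials has size at most $t$. So freeness, applied with $Q_1=0$, shows that their values are distinct. The number of monomials of degree at most $t-1$ lies between $t^N/N!$ and $t^N$. For large $t$, their coefficients can be arbitrary integers in $[0,2^{t/2}]$. Hence
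\begin{equation}\label{big}
\log|\mathcal B|\ge\frac{t^{N+1}}{2\,N!}\ge a_K\,t\log B .
\end{equation}

Sizes of polynomials are subadditive under multiplication, and a sum of two polynomials has size at most one more than the larger of their sizes. It follows that
\[
\chi(y+1)\le\chi(y)+1,\qquad\chi(y\pm y')\le\chi(y)+\chi(y')+1,
\]
and that a product or quotient of $y$ and $y'$ has cost at most $\chi(y)+\chi(y')$.

Suppose some integer in $[1,B^2]$ has cost at least $4^kt$, where $k\ge1$. We have $\chi(1)=1$, and the cost rises by at most one from each integer to the next. So there are integers $y_1,\dots,y_k\in[1,B^2]$ with $\chi(y_j)=4^jt$ exactly.

We claim that the map $(\beta_1,\dots,\beta_k)\mapsto\sum_j\beta_jy_j$ is injective on $\mathcal B^k$. Otherwise $\sum_{j\le m}\delta_jy_j=0$ for some $m\le k$, where $\delta_m\ne0$ and every $\delta_j$ has cost at most $t$. Solving for $y_m$ gives
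\[
4^mt=\chi(y_m)\le t+\sum_{j=1}^{m-1}(4^jt+t+1)\le t+\tfrac12\,4^mt,
\]
which is false.

All values of this map are integer multiples of $q^{-t}$, and their absolute values are at most $k2^tB^{3t+2}$. Therefore
\[
k\log|\mathcal B|\le\log(3k)+A_K\,t\log B .
\]
By \eqref{big}, $k$ is bounded in terms of $K$. So every integer in $[1,B^2]$ has cost at most $A_Kt$. By \eqref{normal}, $g_1$ is a quotient of two such integers, and the lemma follows.
\end{proof}

\section{Channels with Missing Links}
\label{sec:missing}
We finally allow cross gains to vanish, as in \cite{GSJBS}, while keeping the direct gains nonzero. The sum DoF can now exceed $K/2$. We therefore consider the symmetric DoF $\dof_{\rm sym}(H)$, defined from the largest rate that all users can achieve simultaneously.

Join Receiver $i$ to Transmitter $j$ when $i\ne j$ and $h_{ij}\ne0$. Choose a spanning tree in each component of this bipartite graph. Scale the rows and columns so that all tree edges have gain $1$. Each component has its own list $x$ of remaining cross gains; if this list is empty, take $x=(1)$.

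If Transmitter $i$ and Receiver $i$ lie in the same component, let $d_i$ be the cost of the scaled direct gain $g_i$ with respect to that component's list. Otherwise let $d_i=\infty$. Put $d=\min_id_i$.

\begin{thm}
Let $K\ge3$ and let $H$ be any real matrix with nonzero diagonal. If $d=\infty$, then $\dof_{\rm sym}(H)\ge\frac12$. Otherwise
\[
\frac{a_K}d\le\frac12-\dof_{\rm sym}(H)\le\frac{A_K}d .
\]
\end{thm}

\begin{proof}
For achievability, define $\eta$ from $d$ as in Section \ref{sec:dd}. Each list has fewer than $K^2$ entries, so the proof of Lemma \ref{lem:code} gives sets $\A$ and $\A^+$ for each component. Its third assertion holds for the users with both ends in that component.

For a large number $\Lambda$, give each component $\lfloor\Lambda/\log|\A^+|\rfloor$ layers and its own coordinates of $\theta$. Each receiver then sees at most $2^{2\Lambda}$ difference vectors. Such a vector is nonzero whenever the desired message changes. For a user with both ends in one component, this is the third assertion. For any other user, the signal and the interference occupy different coordinates. The argument of Section \ref{sec:real}, with amplitude factor $\Lambda2^{2\Lambda}$, gives $\eta$ DoF to every user.

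For the converse, let $M$ bound the nonzero gains and their reciprocals. Put $R=\min_jR_j$ and $D=L+3\mu-2R$. Inequality \eqref{r1} holds at each receiver that has an interferer, and $R_j\le u_j$ still holds. These give the bound $D$ in \eqref{align} whenever both links are present.

Let $d=d_i<\infty$ and $U=U_i$. The tree path from Transmitter $i$ to Receiver $i$ contains at least two transmitters, so $D\ge0$. Applying Lemma \ref{lem:calc}(b) along tree paths shows that $\Delta(\pm U|U)$, $\Delta(U_j|U)$ and $\Delta(U|U_j)$ are at most $KD$ for every Transmitter $j$ in this component. Every receiver in the component has a tree edge. As in Step 2 of Section \ref{sec:apply}, we obtain $\Delta(x_\nu U|U)\le(2K+1)D$, and hence $\gamma(U)\le A_KD$. Step 3 then gives $R\le A_KdD+\kappa$. Substituting for $D$ and letting $P\to\infty$ yields
\[
\dof_{\rm sym}(H)\le\frac12-\frac1{2+4A_Kd}.\qedhere
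\]
\end{proof}

\section{Conclusion}
\label{sec:conc}
For a fully connected real G-IFC with at least three users, the shortest rational expression for a normalized direct gain in terms of the normalized cross gains determines the gap to $K/2$ DoF, up to a factor depending only on $K$. For positive integer gains, the reduction to a scalar deterministic channel proposed in \cite{JV} attains this order, once arithmetic progressions are replaced by polynomial constellations. For typical integer matrices the gap is of order $(\log B)^{-1/(K^2-3K+1)}$. The sharp constants remain open, as does a finite-SNR counterpart for arbitrary real gains.

\begin{thebibliography}{99}
\bibitem{ETW} R. Etkin, D. Tse and H. Wang, ``Gaussian interference channel capacity to within one bit,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{HN} A. H{\o}st-Madsen and A. Nosratinia, ``The multiplexing gain of wireless networks,'' in \emph{Proc. IEEE ISIT}, 2005.
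\bibitem{CJ} V. R. Cadambe and S. A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{MOMK} A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, ``Real interference alignment: Exploiting the potential of single antenna systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{EO} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of the $K$-user Gaussian interference channel,'' arXiv:0901.1695.
\bibitem{JV} A. Jafarian and S. Vishwanath, ``Achievable rates for $K$-user Gaussian interference channels,'' arXiv:1109.5336.
\bibitem{CJS} V. R. Cadambe, S. A. Jafar and S. Shamai, ``Interference alignment on the deterministic channel and application to fully connected Gaussian interference networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{WSV} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension and the degrees of freedom of the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
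\bibitem{SB} D. Stotz and H. B\"olcskei, ``Characterizing degrees of freedom through additive combinatorics,'' arXiv:1506.01866.
\bibitem{GSJBS} R. G\"ul, D. Stotz, S. A. Jafar, H. B\"olcskei and S. Shamai, ``Canonical conditions for $K/2$ degrees of freedom,'' arXiv:2006.02310.
\bibitem{LO} C. T. Li and A. \"Ozg\"ur, ``Channel diversity needed for vector space interference alignment,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{KM} I. Kontoyiannis and M. Madiman, ``Sumset and inverse sumset inequalities for differential entropy and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{Pet} G. Petridis, ``New proofs of Pl\"unnecke-type estimates for product sets in groups,'' \emph{Combinatorica}, vol. 32, 2012.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners and T. Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol. 201, 2025.
\bibitem{NNZ} C. Nair, A. Namayandeh and Z. Zhu, ``From an entropic inequality for sums in abelian groups to the theorems of Ruzsa and Pl\"unnecke,'' arXiv:2610.11614.
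\bibitem{TV} T. Tao and V. Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\end{thebibliography}
\end{document}
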